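# The Limits of Augmented Clauses: A Coefficient Threshold for Encoding Pseudo-Boolean Constraints Without New Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The satisfiability engine ZAP works with augmented clauses, each a Boolean clause together with a group of permutations of the literals. A cardinality or parity constraint is a single augmented clause. We ask how many are needed for a general pseudo-Boolean constraint on $n$ variables, when arbitrary groups are allowed but new variables are not. The answer has a sharp threshold. If the coefficients are at most $n^{1+o(1)}$, then $2^{o(n)}$ augmented clauses suffice, even when the constraint has no symmetries. For every fixed $\epsilon>0$, some constraints with coefficients at most $n^{1+\epsilon}$ require $2^{\Omega(n)}$. We also show that one negated congruence, to a large prime modulus, can require $2^{n-O(\sqrt{n\log n})}$ augmented clauses. These two lower bounds use random coefficients and published consequences of the classification of finite simple groups. For an explicit constraint with coefficients $1,2,\ldots,n$, elementary arguments give a lower bound of $2^{\Omega(n/\log n)}$ and an upper bound of $2^{O(n\log\log n/\log n)}$.

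## 1. Introduction

Dixon, Ginsberg, Luks and Parkes (2004), in a paper that we will call ZAP2, propose that the structure in a satisfiability problem be described by permutation groups. They show that cardinality constraints, parity constraints and finitely quantified clauses can each be written as one *augmented clause*. They also suggest that groups account for every kind of structure considered in an earlier survey (Dixon, Ginsberg, & Parkes, 2004).

Two cases are left unresolved. The survey includes the pseudo-Boolean clauses

$$w_1x_1+\cdots+w_nx_n\ge t \tag{1}$$

but ZAP2 gives no encoding of these for general $w_i$. It also observes that its encoding of parity does not extend to other moduli. Our goal is to find out how far any choice of groups can go in these cases. The first row of the following table is from ZAP2, and the others are proved here.

| constraint on $n$ variables | lower bound | upper bound |
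|---|---|---|
| cardinality, parity | 1 | 1 |
| (1) with $w_i=i$ | $2^{\Omega(n/\log n)}$ | $2^{O(n\log\log n/\log n)}$ |
| (1) with $w_i\le n^{1+o(1)}$ | | $2^{o(n)}$ |
| (1) with $w_i\le n^{1+\epsilon}$, fixed $\epsilon>0$ | $2^{\Omega(n)}$ | $2^n$ |
| $\sum w_ix_i\equiv t$, any modulus | | $2^{O(n(\log\log n)^2/\log n)}$ |
| $\sum w_ix_i\not\equiv t$, any modulus | $2^{n-O(\sqrt{n\log n})}$ | $2^{n-\Omega(\sqrt n)}$ |

The entries bound the number of augmented clauses needed for the worst constraint in each row. Three points about this measure should be kept in mind:

1. **The groups are unrestricted.** Each clause may have its own group, and that group need not preserve the constraint. The upper bounds depend on this freedom, so a lower bound cannot come from a lack of symmetry alone.

2. **The variables are fixed.** This is the setting of the encodings in ZAP2. With new variables, (1) has a short ordinary CNF encoding (Warners, 1998).

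3. **We measure representation size.** We make no claim about the length of refutations.

The closest earlier lower bounds that we know concern groups that only flip signs. An augmented clause with such a group excludes an affine subspace of $\mathbb F_2^n$, so this case is dual to the "DNF of parities" studied by Cohen and Shinkar (2016). They prove exponential lower bounds, including one for majority. Those bounds do not survive once variables can be permuted, since majority is then a single augmented clause. We know of no earlier superpolynomial lower bound for a linear constraint that allows arbitrary groups.

Direct counting does not help either. There are only $2^{O(n\log n)}$ constraints (1) with polynomial coefficients, while $S_n$ alone has $2^{n^2/16+o(n^2)}$ subgroups (Roney-Dougal & Tracey, 2025). Our main group-theoretic result is that a family of $n^{(1+\eta)n}$ groups can stand in for all of them, apart from subgroups with orbits of bounded size. A geometric argument deals with those subgroups. The threshold arises where the number of coefficient vectors overtakes the size of this family.

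Section 2 fixes notation, and Section 3 gives the upper bound. Section 4 introduces two counting arguments and derives the explicit lower bound. Section 5 contains the group theory, which Section 6 applies to pseudo-Boolean and modularity clauses. Section 7 concludes. The longer proofs are in the appendix.

## 2. Augmented Clauses and Linear Constraints

Logarithms are to base 2, and $[B]=\{1,\ldots,B\}$. As in ZAP2, $W_n$ is the group of the $2^nn!$ permutations of the literals that respect negation, and groups act on the right. We discard tautologies, so there are $3^n$ clauses.

We identify an assignment $x\in\{0,1\}^n$ with the vector $z=2x-\mathbf 1\in\{\pm1\}^n$. The action of $W_n$ on assignments then extends to a linear action on $\mathbb R^n$ by signed permutations of the coordinates. Ignoring signs gives an action on the variables.

**Definition 2.1** *An* augmented clause *is a pair $(c,G)$, where $c$ is a clause and $G\le W_n$. Its* instances *are the clauses $c^g$ for $g\in G$. We write $Z(c,G)$ for the set of assignments that falsify some instance.*

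*For a constraint $f$ on $x_1,\ldots,x_n$, we write $\mathtt{aug}(f)$ for the least number of augmented clauses on these variables whose instances are jointly equivalent to $f$. We write $A(n,B)$ for the largest value of $\mathtt{aug}$ on a constraint (1) with integer coefficients $1\le w_i\le B$.*

Allowing negative literals in (1) would not change $A(n,B)$, since flipping a variable does not change $\mathtt{aug}$.

The set $Z(c,G)$ is $G$-invariant. If $c$ mentions every variable, $Z(c,G)$ is a single orbit, and every orbit of assignments arises in this way.

**Definition 2.2** *For $Z\subseteq\{\pm1\}^n$, let $\mathtt{top}_w(Z)$ be the set of points of $Z$ at which $\langle w,z\rangle$ is largest. Let $\mathtt{ties}(w)$ be the maximum of $|\mathtt{top}_w(Z(c,G))|$ over all augmented clauses.*

**Proposition 2.3** *Let $w\in[B]^n$, and let $t-1$ be a most frequent value of $\sum w_ix_i$. Then (1) requires at least*
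$$\frac{2^n}{(nB+1)\,\mathtt{ties}(w)}$$
*augmented clauses.*

**Proof.** At least $2^n/(nB+1)$ assignments have sum $t-1$, and each lies in $Z(c,G)$ for some $(c,G)$ in the representation. No point of that set has a larger sum, so the assignment lies in $\mathtt{top}_w(Z(c,G))$. □

## 3. Structure Without Symmetry

### 3.1 An Example

Consider
$$x_1+2x_2+3x_3+4x_4+5x_5+6x_6\ge11. \tag{2}$$
Arrange the variables in three rows $(x_1,x_2)$, $(x_3,x_4)$ and $(x_5,x_6)$, and let $G$ permute the rows. This group does not preserve (2): making only the last row true satisfies the constraint, while making only the first row true does not. Nevertheless, the instances of $(x_1\vee x_4\vee x_6,\,G)$ are
$$x_1\vee x_4\vee x_6,\qquad x_2\vee x_3\vee x_6,\qquad x_2\vee x_4\vee x_5,$$
and (2) implies all three.

The reason is that the coefficients in one row are a translate of those in another. If two such rows contain equally many true variables, exchanging their contents leaves the sum unchanged.

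### 3.2 The General Construction

When the coefficients are not much larger than $n$, sorting them produces long rows that fall into few classes under translation.

**Theorem 3.1** *Let $n\ge16$, let $0\le w_i\le B$ be integers, and let $f$ be any constraint that depends only on $\sum w_ix_i$. Set $\beta=\max(B/n,\log n)$ and $s=\lfloor\log n/(8\log\beta)\rfloor$. If $s\ge2$, then*
$$\mathtt{aug}(f)\le2^{O(n\log s/s)}.$$
*In particular, $\mathtt{aug}(f)\le2^{o(n)}$ if $B\le n^{1+o(1)}$. If $w_i=i$ for all $i$, then $\mathtt{aug}(f)\le2^{O(n\log\log n/\log n)}$.*

## 4. Counting Ties

Both arguments in this section treat $k$ assignments as the binary digits of one integer vector. For $\Phi\subseteq\{\pm1\}^n$ and $k\ge1$, put
$$\Phi^{[k]}=\{z_0+2z_1+\cdots+2^{k-1}z_{k-1}\mid z_j\in\Phi\}.$$
Every odd integer of absolute value less than $2^k$ has exactly one expansion in $k$ digits $\pm1$. Thus $|\Phi^{[k]}|=|\Phi|^k$. Any homogeneous linear inequality that holds on $\Phi$ also holds on $\Phi^{[k]}$.

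### 4.1 Explicit Coefficients

The first argument is a discrete form of the familiar fact that a large group has a small fundamental domain.

**Lemma 4.1** *Let $N\le W_n$. Suppose that $w$ has positive entries and takes at most $m$ distinct values on each orbit of $N$ on the variables. Let $N_w=\{g\in N\mid w^g=w\}$. If $Z\subseteq\{\pm1\}^n$ is $N$-invariant and $\mu=|\mathtt{top}_w(Z)|/2^n$, then for every $k\ge1$,*
$$|N:N_w|\,\mu^k\le(1+2m/2^k)^n.$$

**Proof.** Let $u_i\in[m]$ be the rank of $w_i$, in increasing order, among the distinct values of $w$ on the orbit of $x_i$. Within each orbit, $u$ and $w$ are positive, are ordered alike, and have the same ties. By the rearrangement inequality, $\langle w,u^g\rangle<\langle w,u\rangle$ for all $g\in N-N_w$.

Let $\Phi=\mathtt{top}_w(Z)$. Since $Z$ is invariant, $\langle w,z^g\rangle\le\langle w,z\rangle$ for $z\in\Phi$ and $g\in N$. Putting $Y=\Phi^{[k]}+2u$, we get
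$$\langle w,y^g\rangle<\langle w,y\rangle\qquad\text{for } y\in Y,\ g\in N-N_w.$$
For such $g$, the points $y$ and $y^g$ cannot both lie in $Y$, since applying the inequality to $y^g$ and $g^{-1}$ would reverse it. The images of $Y$ under representatives of the right cosets of $N_w$ are therefore disjoint. Each image has $|\Phi|^k$ points. All of these points are among the $(2^k+2m)^n$ vectors whose entries are odd and less than $2^k+2m$ in absolute value. □

A group that moves $w$ to many places thus has few ties. A group that moves $w$ to few places has too few instances to be useful. Combining these observations gives:

**Theorem 4.2** *Let $2\le B\le n$ and $q=\lfloor n/B\rfloor$. If $w\in[B]^n$ takes every value in $[B]$ at least $q$ times, then*
$$\mathtt{ties}(w)\le2^{n+1}(q+1)^{-B/(4\log n+6)}.$$

The coefficients of $\prod_{i\le n}(1+X^i)$ are symmetric and unimodal (Stanley, 1980), so $\lfloor n(n+1)/4\rfloor$ is a most frequent value of $\sum ix_i$. Proposition 2.3 and Theorems 3.1 and 4.2 now give:

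**Corollary 4.3** *If $f$ is the constraint $x_1+2x_2+\cdots+nx_n>n(n+1)/4$, then*
$$2^{\Omega(n/\log n)}\le\mathtt{aug}(f)\le2^{O(n\log\log n/\log n)}.$$

For $B\le\sqrt n$, Theorem 4.2 gives $A(n,B)\ge2^{\Omega(B)}/n^{O(1)}$. Worst-case representations of polynomial size are therefore impossible as soon as $B/\log n\to\infty$.

### 4.2 Random Coefficients

The second argument is a higher-moment version of the isolation lemma (Mulmuley, Vazirani, & Vazirani, 1987). Encoding a weight vector by shifting it along an optimal solution is Ta-Shma's idea (2015; see also Faber & Harris, 2016). The reason that our encoding is injective goes back to Minty (1962).

**Lemma 4.4** *For every $Z\subseteq\{\pm1\}^n$ and $k\ge1$,*
$$\sum_{w\in[B]^n}|\mathtt{top}_w(Z)|^k\le(B+2^k)^n.$$

**Proof.** The left side counts pairs $(w,y)$ with $y\in\mathtt{top}_w(Z)^{[k]}$. Any two such pairs satisfy $\langle w,y\rangle\ge\langle w,y'\rangle$ and $\langle w',y'\rangle\ge\langle w',y\rangle$, so
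$$\langle w-w',y-y'\rangle\ge0.$$
If $2w+y=2w'+y'$, this inner product is $-2\|w-w'\|^2$, so the pairs are equal. Thus $(w,y)\mapsto2w+y$ is injective. Each coordinate of the image is one of $B+2^k-1$ odd integers. □

With $2^k\approx B$, a random $w$ has more than $2^{\alpha n}$ ties on a fixed set with probability at most $2^{O(n)}B^{-\alpha n}$. We can therefore handle nearly $B^n$ sets at once, and it remains to reduce the number of groups to that level.

## 5. Some Results from Group Theory

We use the following published results. The first three depend on the classification of finite simple groups.

**Theorem 5.1**

1. *(Maróti, 2002) A primitive subgroup of $S_d$ that does not contain the alternating group $A_d$ has order less than $50d^{\sqrt d}$.*
2. *(Pyber & Shalev, 1997) $S_d$ has $d^{O(\log d)}$ conjugacy classes of primitive subgroups.*
3. *(Pyber; see Lubotzky, 2002, and Liebeck, Pyber, & Shalev, 2007) There is an absolute constant $b$ such that, for all $i\ge2$, every finite group has at most $i^b$ core-free maximal subgroups of index $i$.*
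4. *(Scott, 1980) A subgroup of a finite product of nonabelian simple groups that projects onto every factor is a direct product of full diagonal subgroups, one for each part of a partition of the factors.*
5. *(Dixon & Mortimer, 1996, Section 4.3) A finite primitive group has at most two minimal normal subgroups. If they are nonabelian, the intersection of their centralizers is trivial.*

We also use the standard facts that, for $d\ge7$, every automorphism of $A_d$ or $S_d$ is conjugation by a unique element of $S_d$, and that a subgroup of index $a$ in an $r$-generated group can be generated by $ar$ elements.

**Definition 5.2** *A subgroup of $W_n$ is $m$-*local *if each of its orbits on the variables has size at most $m$.*

**Theorem 5.3** *For every $\eta>0$ there is an $m$ such that, for all large $n$, some family $\mathcal H$ of at most $n^{(1+\eta)n}$ subgroups of $W_n$ has the following property. Every $G\le W_n$ has a subgroup $H\in\mathcal H$ and an $m$-local subgroup $N$ with*
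$$|G:H|\le2^{\eta n}|N|.$$

The family consists of the groups that are likely to be generated by a few random elements. Write $P_r(H)$ for the probability that $r$ independent uniform elements generate $H$. The main step is this:

**Proposition 5.4** *For every integer $D\ge7$ there is a constant $C$ such that, for all $n\ge2$ and $r\ge1$,*
$$\sum_{H\le W_n}P_r(H)\le n!\,C^{rn}\,n^{2n/(D-1)}.$$

This is modeled on a theorem of Jaikin-Zapirain and Pyber (2011), who bound the number of conjugacy classes of $r$-generated *transitive* subgroups of $S_n$ by $C^{rn}$. We need intransitive groups as well, and give a direct proof of the weighted form above.

## 6. Pseudo-Boolean and Modularity Clauses

### 6.1 The Coefficient Threshold

**Theorem 6.1** *For every $0<\epsilon\le1$ there is a $\delta>0$ with the following property. Let $B=\lfloor n^{1+\epsilon}\rfloor$, and choose $w$ uniformly among the vectors in $[B]^n$ with distinct entries. Then $\mathtt{ties}(w)\le2^{(1-\delta)n}$ with probability $1-o(1)$.*

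**Proof.** Let $\eta=\epsilon/10$, and take $m$ and $\mathcal H$ from Theorem 5.3. Call $w$ *good* if
$$|\mathtt{top}_w(Z(c,H))|\le2^{(1-3\eta)n} \tag{3}$$
for every clause $c$ and every $H\in\mathcal H$.

First let $w$ be uniform in $[B]^n$. Take $k=\lfloor\log B\rfloor$, so that $n^{1+\epsilon}/2<2^k\le B$. By Lemma 4.4, the $k$th moment of the left side of (3) is at most $2^n$. By Markov's inequality, (3) fails for a given $(c,H)$ with probability at most
$$2^n\,2^{-(1-3\eta)nk}\le4^n\,n^{-(1+10\eta)(1-3\eta)n}\le4^n\,n^{-(1+4\eta)n}.$$
There are at most $3^nn^{(1+\eta)n}$ pairs $(c,H)$, and the entries of $w$ are distinct with probability at least $2^{-n}$ once $B\ge2n$. Conditioned on distinctness, $w$ therefore fails to be good with probability at most $24^nn^{-3\eta n}=o(1)$.

Now fix a good $w$ with distinct entries. Let $(c,G)$ be any augmented clause, put $\Phi=\mathtt{top}_w(Z(c,G))$, and take $H,N\le G$ from Theorem 5.3.

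Suppose that $|N|\le2^{\eta n}$. Then $G$ is a union of at most $2^{2\eta n}$ cosets $g_jH$, and $Z(c,G)$ is the union of the sets $Z(c^{g_j},H)$. A point of $\Phi$ is a maximizer in any of these sets that contains it. By (3), $|\Phi|\le2^{(1-\eta)n}$.

Suppose instead that $|N|>2^{\eta n}$. The entries of $w$ are positive and distinct, so $N_w=\mathbf 1$. Choose a constant $\ell\ge1$ with $1+2m/2^\ell\le2^{\eta/2}$. Lemma 4.1 gives $(|\Phi|/2^n)^\ell\le2^{-\eta n/2}$.

In both cases we may take $\delta=\eta/(2\ell)$. □

Together with Proposition 2.3 and Theorem 3.1, this gives our main result.

**Corollary 6.2** *For every fixed $\epsilon>0$, we have $A(n,n^{1+\epsilon})=2^{\Theta(n)}$. Consequently, $A(n,B(n))=2^{o(n)}$ if and only if $B(n)\le n^{1+o(1)}$.*

### 6.2 Modularity Clauses

A parity clause can be read either as a congruence or as a negated congruence. For large moduli the two readings behave very differently. A congruence can always be reduced to constraints with small coefficients:

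**Proposition 6.3** *For any modulus $p\ge2$ and any integers $w_i$ and $t$, the constraint $\sum w_ix_i\equiv t\pmod p$ has $\mathtt{aug}\le2^{O(n(\log\log n)^2/\log n)}$.*

Its negation can resist compression almost completely:

**Theorem 6.4** *There is an absolute constant $C$ such that, for every $n\ge2$ and prime $p>2n$, some constraint $\sum w_ix_i\not\equiv t\pmod p$ has*
$$\mathtt{aug}\ge\frac1p\,2^{\,n-Cn\log n/\log p}.$$
*For $\log p=\Theta(\sqrt{n\log n})$ this is $2^{n-O(\sqrt{n\log n})}$. Conversely, every negated congruence, to any modulus, has $\mathtt{aug}\le2^{n-\Omega(\sqrt n)}$.*

## 7. Conclusion

Without new variables, augmented clauses do not give polynomial-size representations of pseudo-Boolean clauses, even when the coefficients are $1,2,\ldots,n$. They do give subexponential representations of every constraint with nearly linear coefficients, by using groups that are not symmetries of the constraint. In the worst case this gain ends at coefficients of size $n^{1+o(1)}$.

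Three questions remain:

1. Can a pseudo-Boolean inequality require $2^{n-o(n)}$ augmented clauses? The constant $\delta$ from our proof is very small.
2. Which explicit coefficients require $2^{\Omega(n)}$?
3. Is the factor $\log\log n$ in Corollary 4.3 necessary?

## Appendix A. Proofs

**Proof of Theorem 3.1.** Sort the variables by coefficient and cut them into consecutive rows of length $s$, leaving fewer than $s$ over. The *shape* of a row is its vector of coefficients, with the smallest coefficient subtracted from each entry. Its *spread* is the largest entry of its shape.

Call a row *narrow* if its spread is at most $s^2B/n$. The spreads sum to at most $B$, so at most $n/s^2$ rows are not narrow. Thus at most $n/s+s$ variables lie outside the narrow rows. The narrow rows have at most $(s^2B/n+1)^s$ shapes.

The *record* of an assignment consists of:

1. the values of the variables outside the narrow rows;
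2. the number of true variables in each narrow row;
3. for each shape $\sigma$ and each $\pi\in\{0,1\}^s$, the number of narrow rows with shape $\sigma$ and contents $\pi$.

A row with smallest coefficient $a$, shape $\sigma$ and contents $\pi$ contributes $a\sum_j\pi_j+\langle\sigma,\pi\rangle$ to $\sum w_ix_i$. The record therefore determines the sum.

Given a record, let $G$ be the group that permutes those narrow rows that have the same shape and the same recorded number of true variables. The assignments with this record form exactly one orbit of $G$. One augmented clause for each record that falsifies $f$ thus represents $f$. Counting records,
$$\mathtt{aug}(f)\le 2^{n/s+s}\,(s+1)^{n/s}\,(n+1)^{(2s^2B/n+2)^s}.$$
Since $s\le\beta$ and $\beta\ge4$, we have $(2s^2B/n+2)^s\le\beta^{4s}\le\sqrt n$. This proves the first claim. If $B\le n^{1+o(1)}$, then $s\to\infty$, which proves the second.

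If $w_i=i$, all rows have the same shape and we treat all of them as narrow. There are at most $2^s(s+1)^{n/s}(n+1)^{2^s}$ records, and we take $s=\lfloor\frac12\log n\rfloor$. □

**Proof of Theorem 4.2.** Fix $(c,G)$. Let $\Phi=\mathtt{top}_w(Z(c,G))$, $\mu=|\Phi|/2^n$ and $J=|G:G_w|$. Apply Lemma 4.1 with $N=G$, $m=B$ and $k=\lceil\log(2nB)\rceil$ to get
$$J\mu^k\le(1+1/n)^n<3. \tag{4}$$

Define the *peak* of a clause to be the assignment that falsifies it and makes every unmentioned variable true. Because $w$ is positive, every point of $\Phi$ is the peak of an instance of $(c,G)$.

The instances fall into at most $J$ orbits of $G_w$. This subgroup flips no signs and only permutes variables with equal coefficients. For each coefficient, then, the peaks from one orbit agree on the number of true variables with that coefficient. Since $\binom{a}{j}\le2^a/\sqrt{a+1}$ for all $a$ and $j$,
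$$\mu\le J(q+1)^{-B/2}. \tag{5}$$
From (4) and (5), $\mu^{k+1}\le3(q+1)^{-B/2}$. The result follows because $3^{1/(k+1)}\le2$ and $2(k+1)\le4\log n+6$. □

**Proof of Proposition 5.4.** Grouping tuples by the subgroup that they generate, and then forgetting signs, gives
$$\sum_{H\le W_n}P_r(H)=\sum_{h\in W_n^r}|\langle h\rangle|^{-r}\le2^{rn}\sum_{h\in S_n^r}|\langle h\rangle|^{-r}.$$
Let $F$ be the free group of rank $r$. When a group $R$ acts on a set $X$, write $R^X$ for the induced permutation group. A tuple in $S_n^r$ is an action of $F$ on $n$ points, and each isomorphism class of actions comes from at most $n!$ tuples. It thus suffices to prove, for some constant $C'$, that
$$\sum_X|F^X|^{-r}\le (C')^{rn}\,n^{2n/(D-1)}, \tag{6}$$
where $X$ ranges over the isomorphism classes of $F$-sets of size $n$.

*Building an action in steps.* Start with one fixed point for each orbit of $X$, and develop the orbits in turn. A step replaces the current orbit $Y$, the coset space of a subgroup $E$ of index $a$ in $F$, by the coset space $Y'$ of a maximal subgroup of $E$ of index $d\ge2$. Every $X$ is reached in this way, by following unrefinable chains from $F$ down to point stabilizers.

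Conjugating the rest of a chain by an element of $E$ does not change the isomorphism class reached. At each step we therefore need only one maximal subgroup from each $E$-conjugacy class. These classes correspond to the $S_d$-conjugacy classes of homomorphisms $\phi:E\to S_d$ with primitive image.

Call the list of indices $d$, grouped by orbit, the *plan*. The orbit sizes form a composition of $n$, and the indices for an orbit of size $n'$ are determined by their partial products, which form a subset of $[n']$. So there are at most $4^n$ plans. A step adds $a(d-1)$ points. In any plan, then, $\sum ad\le2n$, and at most $n/(D-1)$ steps have $d\ge D$.

*The cost of one step.* Fix all earlier choices, and let $R\le E$ be the kernel of the action of $F$ on the entire current set. The step multiplies the order of the induced group by $|R^{Y'}|$. We claim that, for a constant $C_1$ depending only on $D$,
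$$\sum_{[\phi]}|R^{Y'}|^{-r}\le\begin{cases}C_1^{rad},&\text{if } d<D;\\ n^2C_1^{rad},&\text{if } d\ge D.\end{cases} \tag{7}$$
Multiplying these bounds along a plan and summing over plans gives (6). To prove (7), we divide the classes $[\phi]$ into three kinds.

**1. Either $d<D$, or $\phi(E)$ does not contain $A_d$.** By Theorem 5.1(1,2), there are at most $C_0^d$ possible images up to conjugacy, each of order at most $C_0^d$, where $C_0$ depends only on $D$. Since $ar$ elements generate $E$, there are at most $C_0^{d+rad}$ classes of this kind. Each contributes at most 1.

**2. $d\ge D$, $\phi(E)\ge A_d$ and $\phi(R)=\mathbf 1$.** Here $\phi$ is a homomorphism on $E/R$, a group of order at most $n!$. Its kernel is the centralizer of the chief factor $\phi^{-1}(A_d)/\ker\phi$. By the Jordan–Hölder theorem, this is also the centralizer of a factor in any fixed chief series of $E/R$. Hence there are at most $\log n!\le n^2$ possible kernels. Two such homomorphisms with the same kernel differ by an automorphism of $A_d$ or $S_d$, and so are conjugate. This kind contributes at most $n^2$.

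**3. $d\ge D$, $\phi(E)\ge A_d$ and $\phi(R)\ne\mathbf 1$.** Since $\phi(R)$ is normal in $\phi(E)$, it contains $A_d$, and so $\phi([R,R])=A_d$. The group $T=[R,R]^{Y'}$ is normal in $F^{Y'}$. It preserves each fiber of $Y'\to Y$ and induces the alternating group on each. By Theorem 5.1(4),
$$T=T_1\times\cdots\times T_e,$$
where $T_j\cong A_d$ and each fiber is moved by exactly one $T_j$. Conjugation by $F$ permutes the $T_j$ transitively.

Let $T_1$ be the factor that moves the fiber over the coset $E$, and let $E^*$ be its normalizer in $F$. Then $E\le E^*$ and $|F:E^*|=e\le a$. Identify $T_1$ with $A_d$ through its action on this fiber. Conjugation on $T_1$ defines a homomorphism $\psi:E^*\to\mathrm{Aut}(A_d)=S_d$ whose restriction to $E$ is $\phi$.

Thus $\phi$ is determined by $(E^*,\psi)$. As $E^*$ is a union of cosets of $E$, there are at most $2^a$ choices for it. For each there are at most $(d!)^{er}$ choices for $\psi$, while $|R^{Y'}|\ge|T|=(d!/2)^e$. This kind contributes at most $2^a2^{ar}$.

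Adding the three contributions gives (7). □

For the next two lemmas, fix an integer $K\ge7$. For a finite group $G$, let $\gamma(G)$ be the product of the orders of those composition factors that are alternating groups of degree at least $K$, and let $\nu(G)=|G|/\gamma(G)$. Both functions are multiplicative along subnormal series.

**Lemma A.1** *Let $n\ge2$, and let $r\ge b+2+4\log n/\log K$ be an integer. Every $G\le W_n$ has a subgroup $H$ with $|G:H|\le\nu(G)$ and $P_r(H)\ge1/2$.*

**Proof.** Choose $H\le G$ minimal subject to $\gamma(H)\ge\gamma(G)$. Then $|H|\ge\gamma(G)$, which gives the bound on the index. We count the maximal subgroups of $H$ through their cores, following Lubotzky (2002).

Let $M$ be maximal in $H$, with core $Q$, and let $S/Q$ be any minimal normal subgroup of the primitive group $H/Q$. Then $MS=H$, so $M/(M\cap S)\cong H/S$. As $Q$ is normal in $M\cap S$,
$$\gamma(M)\ge\gamma(Q)\gamma(H/S)=\gamma(H)/\gamma(S/Q).$$
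Minimality of $H$ forces $\gamma(S/Q)>1$. Hence $S/Q$ is a direct power of some $A_d$ with $d\ge K$. Since $H/Q$ acts faithfully on the cosets of $M$, it follows that $|H:M|\ge K$.

By Theorem 5.1(5), $Q$ is the intersection of the centralizers of at most two chief factors of $H$. A chief series of $H$ has length at most $\log|W_n|\le n^2$, so by the Jordan–Hölder theorem there are at most $n^4$ possibilities for $Q$. By Theorem 5.1(3), $H$ has at most $n^4i^b$ maximal subgroups of index $i$. A tuple that fails to generate $H$ lies in a maximal subgroup, so
$$1-P_r(H)\le n^4\sum_{i\ge K}i^{b-r}\le n^4K^{b+2-r}\sum_{i\ge K}i^{-2}\le\frac1{K-1}.\qquad\square$$

**Lemma A.2** *For every $\eta>0$ there is an $m$, depending only on $\eta$ and $K$, such that every $G\le W_n$ has an $m$-local normal subgroup $N$ with $\nu(G/N)\le2^{\eta n}$.*

**Proof.** Let $\lambda(d)$ be the maximum of $\frac1d\log\nu(P)$ over primitive $P\le S_d$. If $d\ge K$ and $P\ge A_d$, then $\nu(P)\le2$. With Theorem 5.1(1), this shows that $\lambda(d)\to0$. Let $\Lambda=\max_d\lambda(d)$. Choose $d_0$ so that $\lambda(d)\le\eta/2$ for $d>d_0$, and then $m$ so that $\Lambda(d_0+2)/m\le\eta/2$.

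On each orbit $\Omega$ of $G$ on the variables, choose an unrefinable chain of block systems, with block sizes $1=s_0<\cdots<s_h=|\Omega|$. The blocks form a tree. The stabilizer of a block of size $s_j$, for $j\ge1$, acts primitively on its $d_j=s_j/s_{j-1}$ children. Let $j_0$ be the last index with $s_{j_0}\le m$, and call the blocks of that size *cells*. Let $N$ be the kernel of the action of $G$ on the cells of all of the orbits. It is normal and $m$-local.

Visit the blocks above the cells, parents before children. At each, pass to the subgroup of the current group that fixes all children of that block. This produces a subnormal series from $G$ to $N$. The factor at a block is isomorphic to a subnormal subgroup of the primitive group on that block's children. As $\Omega$ has $|\Omega|/s_j$ blocks of size $s_j$,
$$\log\nu(G/N)\le\sum_\Omega|\Omega|\sum_{j>j_0}\frac{\lambda(d_j)}{s_{j-1}}.$$

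In the inner sum, the terms with $j\ge j_0+2$ total at most $2\Lambda/m$, because their denominators exceed $m$ and at least double each time. The term $j=j_0+1$ is at most $\eta/2$ if $d_j>d_0$. Otherwise $s_{j_0}>m/d_0$, and the term is at most $\Lambda d_0/m$. Each inner sum is therefore at most $\eta$. □

**Proof of Theorem 5.3.** Choose $D\ge7$ with $2/(D-1)\le\eta/3$, and let $C\ge2$ be the constant in Proposition 5.4. Choose $K\ge7$ with $4\log C/\log K\le\eta/3$, and take $m$ from Lemma A.2. Put
$$r=\lceil b+2+4\log n/\log K\rceil,\qquad\mathcal H=\{H\le W_n\mid P_r(H)\ge1/2\}.$$
For large $n$, Proposition 5.4 gives
$$|\mathcal H|\le2\,n!\,C^{(b+3)n}\,n^{2\eta n/3}\le n^{(1+\eta)n}.$$
Given $G$, Lemmas A.1 and A.2 provide $H\in\mathcal H$ and an $m$-local $N$ with
$$|G:H|\le\nu(G)=\nu(N)\,\nu(G/N)\le2^{\eta n}|N|.\qquad\square$$

**Proof of Proposition 6.3.** We use the standard device of dilating at random and rounding. Write $\|\cdot\|$ for distance to the nearest integer. For $a\in\mathbb Z_p$, let $v_i\in\{0,\ldots,4n\}$ be an integer nearest to $4n$ times the fractional part of $aw_i/p$. Let $f_a$ be the constraint
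$$\Big\|\frac1{4n}\sum v_ix_i-\frac{at}p\Big\|\le\frac18.$$
The rounding errors total at most $1/8$, so the congruence implies $f_a$. An assignment violates $f_a$ whenever $\|a(\sum w_ix_i-t)/p\|>1/4$.

Fix an assignment that violates the congruence. For uniform $a$, the quantity $a(\sum w_ix_i-t)/p$ is uniform on a nontrivial finite subgroup of $\mathbb R/\mathbb Z$. At least a quarter of the elements of any such subgroup lie in $(1/4,3/4)$. Since $2^n(3/4)^{3n}<1$, some $3n$ of the $f_a$ are jointly equivalent to the congruence. Apply Theorem 3.1 to each, with $B=4n$. □

**Proof of Theorem 6.4.** For the lower bound, we regard assignments as 0/1 vectors in $\mathbb F_p^n$. We first show that the orbits of assignments, under all subgroups of $W_n$, have only $n^{O(n)}$ distinct affine hulls.

Given $G\le W_n$, choose a minimal $H\le G$ that has the same orbits as $G$ on ordered pairs of literals. We use the orbit-merging argument from Proposition 4.8 of ZAP2, which follows Babai, Luks and Seress (1997). Draw uniform elements $h_1,h_2,\ldots$ of $H$. Let $\Delta_j$ be the number of orbits of $\langle h_1,\ldots,h_j\rangle$ on pairs, less the number of orbits of $H$.

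At least $\Delta_j$ of the current orbits are not $H$-invariant. The stabilizer of each is a proper subgroup of $H$, so $h_{j+1}$ merges it with another orbit with probability at least $1/2$. The number of orbits falls by at least half of the number that take part in a merger. Hence $\mathbb E[\Delta_j]\le4n^2(3/4)^j$. By minimality of $H$, we have $P_r(H)\ge1/2$ for $r=\lceil\log_{4/3}(8n^2)\rceil$. Proposition 5.4 now shows that only $n^{O(n)}$ groups $H$ occur.

Let $G$ and $H$ act by permutation matrices on $\mathbb F_p^{2n}$, with coordinates indexed by the literals. A matrix commutes with a permutation group exactly when its entries are constant on the group's orbits on pairs. Thus $G$ and $H$ have the same centralizer algebra. Since $p$ does not divide $|W_n|$, the matrix algebras spanned by $G$ and by $H$ are semisimple, by Maschke's theorem. By the double centralizer theorem, they are equal.

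Represent an assignment by the indicator vector of its true literals. Every point of its $G$-orbit is then a linear combination of points of its $H$-orbit. The combination is affine, because the coordinates for $x_1$ and $\neg x_1$ always sum to 1. The two orbits therefore have the same affine hull. It follows that there are at most $\frac12n^{Cn}$ hulls, for an absolute constant $C$.

Choose $w$ uniformly in $\mathbb F_p^n$. The form $\sum w_ix_i$ is constant on a given hull of dimension $\rho$ with probability $p^{-\rho}$. With probability at least $1/2$, it is constant on no hull of dimension $Cn\log n/\log p$ or more. Some $w_i$ vanishes with probability at most $n/p<1/2$. Fix a $w$ that avoids both events, and let $t$ be a most frequent value of the form.

Because no $w_i$ vanishes, every clause implied by $\sum w_ix_i\not\equiv t$ mentions all of the variables. Each augmented clause in a representation therefore excludes a single orbit, on which the form is constant. An affine space of dimension $\rho$ projects injectively onto some $\rho$ coordinates, and so contains at most $2^\rho$ assignments. Each of these orbits thus has at most $2^{Cn\log n/\log p}$ points. At least $2^n/p$ assignments must be excluded, and the lower bound follows.

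For the upper bound, let the modulus be arbitrary and put $s=\lfloor\sqrt n\rfloor$. Choose $s$ disjoint rows of $s$ variables. In each row, divide the $2^s$ possible contents into classes according to their contribution to the sum modulo $p$.

If the contents of some row in a falsifying assignment are alone in their class, they are determined by the values outside that row. There are at most $s2^{n-s}$ such assignments, and we exclude them individually.

A class of size $j\ge2$ can be covered by $\lceil j/2\rceil\le2j/3$ pairs. Choose one such pair in each row, together with values for the variables outside the rows. The resulting set of assignments is an orbit of a group of sign flips, and the sum is constant on it modulo $p$. There are at most $(2/3)^s2^n$ such orbits, and those with sum $t$ cover the remaining falsifying assignments. The total is at most $s2^{n-s}+(2/3)^s2^n=2^{n-\Omega(\sqrt n)}$. □

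## References

Babai, L., Luks, E. M., & Seress, Á. (1997). Fast management of permutation groups I. *SIAM Journal on Computing, 26*.

Cohen, G., & Shinkar, I. (2016). The complexity of DNF of parities. In *Proceedings of Innovations in Theoretical Computer Science*.

Dixon, H. E., Ginsberg, M. L., Luks, E. M., & Parkes, A. J. (2004). Generalizing Boolean satisfiability II: Theory. *Journal of Artificial Intelligence Research, 22*. arXiv:1109.2134.

Dixon, H. E., Ginsberg, M. L., & Parkes, A. J. (2004). Generalizing Boolean satisfiability I: Background and survey of existing work. *Journal of Artificial Intelligence Research, 21*. arXiv:1107.0040.

Dixon, J. D., & Mortimer, B. (1996). *Permutation Groups*. Springer.

Faber, V., & Harris, D. G. (2016). Tight bounds and conjectures for the isolation lemma. arXiv:1604.07035.

Jaikin-Zapirain, A., & Pyber, L. (2011). Random generation of finite and profinite groups and group enumeration. *Annals of Mathematics, 173*.

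Liebeck, M. W., Pyber, L., & Shalev, A. (2007). On a conjecture of G. E. Wall. *Journal of Algebra, 317*.

Lubotzky, A. (2002). The expected number of random elements to generate a finite group. *Journal of Algebra, 257*.

Maróti, A. (2002). On the orders of primitive groups. *Journal of Algebra, 258*.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal, 29*.

Mulmuley, K., Vazirani, U. V., & Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica, 7*.

Pyber, L., & Shalev, A. (1997). Asymptotic results for primitive permutation groups. *Journal of Algebra, 188*.

Roney-Dougal, C. M., & Tracey, G. (2025). Subgroups of symmetric groups: Enumeration and asymptotic properties. arXiv:2503.05416.

Scott, L. L. (1980). Representations in characteristic $p$. *Proceedings of Symposia in Pure Mathematics, 37*.

Stanley, R. P. (1980). Weyl groups, the hard Lefschetz theorem, and the Sperner property. *SIAM Journal on Algebraic and Discrete Methods, 1*.

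Ta-Shma, N. (2015). A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*.

Warners, J. P. (1998). A linear-time transformation of linear inequalities into conjunctive normal form. *Information Processing Letters, 68*.
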